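# (Agnostic) PAC Learning Higher-order Decision Lists: A Proof by Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Ng's theorem that higher-order decision lists are efficiently PAC learnable but, under standard assumptions, not efficiently agnostic PAC learnable. The simplification is in the negative half. Labelling examples by parity gives a direct reduction from vertex cover that needs no threshold functions and works for every fixed width, with or without negation. We also show that the equivalence behind the original reduction is off by one when negation is allowed, and prove its exact form.

## 1 Introduction

Ng [12] studied the learnability of concepts in Lloyd's higher-order logic [10]. His main result concerns decision lists of width $k$ and has two halves. If the data are labelled by such a list, Rivest's algorithm [14] learns it efficiently. If the labels are arbitrary, finding the most accurate list is NP-hard, which rules out efficient agnostic learning. For the second half, Ng converts a list of width one into a linear threshold function and reasons about its weights, following [2, Thm 24.2].

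The main observation of this paper is that the conversion can be replaced by the fact that a decision list cannot compute exclusive-or. For $k=1$ the reduction is as follows. Take a graph and a budget $d$, and read sets of vertices as boolean vectors. Label each vertex 1 and each edge 0, and add $d+1$ copies of the empty set labelled 0. A list with at most $d$ errors is right on the empty set, so for each edge it errs on the edge or on one of its ends. One vertex from each error therefore makes a cover. Conversely, a cover $U$ gives the list "0 if the input meets $U$; otherwise 1 if it is nonempty; otherwise 0", which makes $|U|$ errors. Replacing exclusive-or by parity handles every $k$.

The setting is recalled in §2. The theorem is stated and proved in §3, where the only result used without proof is the NP-hardness of vertex cover. Earlier proofs are discussed in §4.

## 2 Decision Lists in Higher-order Logic

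We need little of the formalism in [10, 12]. Let $X$ be a set of individuals and $\Omega$ the type of the booleans, whose values we write as 0 and 1. A *transformation* is a function
$$f:(\varrho_1\to\Omega)\to\cdots\to(\varrho_r\to\Omega)\to\mu\to\sigma,\qquad r\ge0 .$$
A *standard predicate* is a boolean-valued composition of terms $(f\,p_1\ldots p_r)$ in which the $p_i$ are again standard predicates. We call $f$ *polynomial-time computable qua transformation* if $(f\,p_1\ldots p_r)$ is polynomial-time computable whenever all the $p_i$ are.

A *predicate rewrite system* $\rightarrowtail$ is a grammar generating a set $S_\rightarrowtail$ of standard predicates on $X$. As in [12], this set is assumed finite, and it may be closed under negation.

Fix $k\ge1$. A *test* is a conjunction of at most $k$ members of $S_\rightarrowtail$; the empty conjunction is **true**. A *rule* is a test paired with a label. The class $k$-DL($\rightarrowtail$) consists of the sequences of rules whose last test is **true**. An individual is *decided* by the first rule whose test it passes, and receives that rule's label. Later occurrences of a test can be deleted, so we count only lists without repeated tests.

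For the propositional case, let $X=\{0,1\}^n$ and let $\rightarrowtail_n$ consist of the rewrites $top\rightarrowtail proj_i\circ(=C)$ for $1\le i\le n$ and $C\in\{0,1\}$. It generates the constantly true predicate $top$ and the literals $x_i,\bar x_i$. Thus $k$-DL($\rightarrowtail_n$) is Rivest's class $k$-DL($n$).

## 3 PAC Learnability of Higher-order Decision Lists

We state the theorem in §3.1 and prove in §3.2 the observation on which both halves rest. The positive half is in §3.3 and the negative half in §3.4. Finally §3.5, which the theorem does not need, treats the sample used in [12].

### 3.1 PAC Learning

An *agnostic PAC learner* for a class $H$ receives $\epsilon,\delta\in(0,1)$ and independent examples from an unknown distribution on $X\times\{0,1\}$. It returns a member of $H$ whose error is, with probability at least $1-\delta$, less than $\epsilon$ above the least error in $H$. A *PAC learner* has to do this only when the labels come from a target in $H$. A learner is *efficient* if its sample size and running time are polynomial in $1/\epsilon$, $1/\delta$, the encoding length of individuals, and $\log_2|H|$.

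The negative half involves two decision problems. The first is NP-hard [8].

1. **Vertex-Cover**
   Instance: A loopless graph $G=(V,E)$ with $E\neq\emptyset$, and an integer $1\le d\le|V|$.
   Question: Does some set of at most $d$ vertices meet every edge?
2. **$k$-DL-Fit**
   Instance: A sample $z\in(\{0,1\}^n\times\{0,1\})^m$ and an integer $1\le d\le m$.
   Question: Does some $h\in k$-DL($n$) make at most $d$ errors on $z$?

**Theorem 1.** *Fix $k\ge1$.*

*(a) If the transformations in $\rightarrowtail$ are polynomial-time computable qua transformation, then $k$-DL($\rightarrowtail$) is efficiently PAC learnable, with sample complexity at most*
$$\frac1\epsilon\Big(O(|S_\rightarrowtail|^{k+1})+\ln\frac1\delta\Big).$$

*(b) $k$-DL-Fit is NP-hard. Hence, unless P = NP, no polynomial-time algorithm finds a list of least empirical error.*

*(c) Unless NP = RP, the classes $k$-DL($\rightarrowtail$) have no efficient agnostic PAC learner, even when $\rightarrowtail$ ranges only over the systems $\rightarrowtail_n$.*

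*Parts (b) and (c) remain true if negative literals are disallowed.*

Part (a) is Proposition 14 of [12]. Parts (b) and (c) are the conclusions of §3.4 of that paper, where the argument is given for $k=1$. As there, hardness refers to a growing family of systems, since a single finite class can be searched exhaustively.

### 3.2 The First Rule That Applies

**Proposition 2.** *Let $h$ be a decision list and $Z$ a nonempty set of individuals. There is a test of $h$ that is passed by some member of $Z$, and such that $h$ is constant on the members of $Z$ that pass it.*

*Proof.* Take the first rule whose test is passed by a member of $Z$. It decides every member of $Z$ that passes this test. □

### 3.3 Efficient PAC Learnability of $k$-DL($\rightarrowtail$)

The following argument is Rivest's [14], with the counting bound of [3] and the induction of [12, §3.2]. It is included for completeness.

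*Proof of Theorem 1(a).* Each $p\in S_\rightarrowtail$ is polynomial-time computable, by induction on its structure. Indeed, the arguments of each factor $(f\,p_1\ldots p_r)$ are polynomial-time computable, hence so is the factor, and hence so is the composition of the factors.

Let $N\le(|S_\rightarrowtail|+1)^k$ be the number of tests. Counted as expressions, the lists number between $2^N$ and $(2N+1)^N$.

Given $m$ examples, repeat the following until none remain. Find a test that selects a nonempty set of remaining examples with a common label, append the corresponding rule, and discard those examples. Such a test exists by Proposition 2, applied to the target. Finish with $(\mathbf{true},0)$ if **true** has not been used. No test is chosen twice, and the resulting list is consistent with the sample. The cost is $m|S_\rightarrowtail|$ predicate evaluations and further time polynomial in $m$ and $N$.

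A fixed list of error at least $\epsilon$ is consistent with the sample with probability at most $e^{-\epsilon m}$. By the union bound, any $m\ge\frac1\epsilon\big(N\ln(2N+1)+\ln\frac1\delta\big)$ suffices. □

### 3.4 Hardness of Agnostic PAC Learning $k$-DL($\rightarrowtail$)

Identify a boolean vector with the set $A$ of coordinates at which it is 1. Its *parity* is $|A|\bmod 2$. The test $x_A=\bigwedge_{i\in A}x_i$ is passed exactly by the supersets of $A$.

Let $(G,d)$ be an instance of Vertex-Cover. Take as coordinates the vertices of $G$ together with a set $W$ of $k-1$ new elements. The sample $z$ consists of all sets contained in $W\cup e$ for some edge $e$, labelled by parity. Each subset of $W$ occurs $d+1$ times, and each other set occurs once. There are at most $2^{k+1}|E|+2^{k-1}d$ examples, and $z$ can be computed in polynomial time.

*Example 3.* For $k=d=1$ and the path with edges 12 and 23,
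$$z=(000,0),\ (000,0),\ (100,1),\ (010,1),\ (001,1),\ (110,0),\ (011,0).$$

**Proposition 4.** *Some $h\in k$-DL($|V|+k-1$) makes at most $d$ errors on $z$ iff $G$ has a vertex cover of size at most $d$.*

*Proof.* (→) Such an $h$ is right on every subset of $W$. We can therefore pick a vertex of $G$ from each misclassified set in $z$, which gives at most $d$ vertices.

Let $e$ be an edge, and apply Proposition 2 to the family of all subsets of $W\cup e$. The resulting test ignores one of the $k+1$ coordinates in $W\cup e$, so it is passed by two of these subsets that differ only in that coordinate. They have opposite parities and the same value under $h$. One of them is thus misclassified, and the vertex picked from it lies in $e$.

(←) Let $U$ be a cover with $|U|\le d$. Form $h$ from two groups of rules, in this order:

1. $(x_{W\cup\{u\}},\ (k+1)\bmod 2)$ for each $u\in U$;
2. $(x_A,\ |A|\bmod2)$ for each $A$ in $z$ with $|A|\le k$, larger sets first, ending with $x_\emptyset=\mathbf{true}$.

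The sets of size $k+1$ in $z$ are the sets $W\cup e$. Since $U$ is a cover, the first group decides them all correctly. A smaller set passes a test in the first group only if it equals $W\cup\{u\}$ for some $u\in U$. Every remaining set is decided correctly by its own rule, because the rules for its proper subsets come later. So $h$ makes at most $|U|$ errors. □

*Proof of Theorem 1(b) and (c).* Proposition 4 gives (b). The list built in its proof has only positive literals, so the same reduction applies when negative literals are disallowed.

For (c) we use the standard argument of [13, 9]. Given an instance $(z,d)$ of $k$-DL-Fit with $m$ examples, run the supposed learner on the uniform distribution over the entries of $z$, with $\epsilon=1/(2m)$ and $\delta=1/4$. Accept iff it returns a list with at most $d$ errors on $z$. This takes polynomial time, since the count in §3.3 bounds $\log_2|k\text{-DL}(n)|$ by a polynomial in $n$.

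A negative instance is never accepted. All error probabilities are multiples of $1/m$, so the returned list is optimal with probability at least $3/4$. The draws can be made from fair coins by rejection sampling, cut off in polynomial time with total failure probability at most $1/4$. A positive instance is therefore accepted with probability at least $1/2$. Thus $k$-DL-Fit is in RP, and (b) gives NP = RP. □

### 3.5 The Original Sample

Ng's sample $z(G)$ has an example $(\{i\},1)$ for each vertex $i$ and an example $(\{i,j\},0)$ for each edge $ij$, with loops allowed. Proposition 16 of [12] asserts that the least number of errors made on $z(G)$ by a list in 1-DL($n$) is the size of a smallest vertex cover.

For Rivest's class this is false. If $G$ is a single edge, the list $(\bar x_1,1),(\bar x_2,1),(\mathbf{true},0)$ makes no errors. The proof in [12] infers $w_i+w_j\ge b$ from $w_i\ge b$ and $w_j\ge b$, which can fail when the threshold $b$ is negative. The exact statement is as follows.

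**Proposition 5.** *Let $G$ have $n$ vertices, $\lambda$ loops, and a smallest vertex cover of size $\tau$. The least number of errors on $z(G)$ is $\tau$ for width-one lists without negative literals, and $\max(\tau-1,\lambda)$ for 1-DL($n$).*

*Proof.* (≥) Given a list, consider its first test that is not a positive literal. This test is **true**, or $\bar x_w$ for some vertex $w$. Take any edge $ij$, avoiding $w$ in the second case. The sets $\{i\}$, $\{j\}$ and $\{i,j\}$ all pass this test, and the earlier tests are positive literals. Hence the rule that decides $\{i,j\}$ also decides $\{i\}$ or $\{j\}$, and one of these examples is misclassified. One vertex from each misclassified example, together with $w$ in the second case, therefore forms a cover. Also, each loop forces an error of its own.

(≤) Let $U$ be a smallest cover. The list $(x_u,0)_{u\in U},(\mathbf{true},1)$ makes $\tau$ errors. If $\tau>\lambda$, choose $w\in U$ without a loop. Then the list
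$$(x_u,0)_{u\in U\setminus\{w\}},\quad(\bar x_w,1),\quad(x_v,0)_{v\ne w},\quad(\mathbf{true},1)$$
labels every edge 0, and errs only on the $\tau-1$ vertices of $U\setminus\{w\}$. □

So Ng's proposition holds as stated for lists without negation. With negation, it is off by exactly one on every loopless graph that has an edge. His conclusions stand by Theorem 1.

## 4 Discussion and Conclusion

We close by comparing this proof with earlier ones. Encoding a covering problem as a sample goes back at least to Angluin and Laird's hardness result for monotone monomials [1]. Höffgen, Simon and Van Horn [7] and Anthony and Bartlett [2, Thm 24.2] give such reductions for threshold functions. I take the vertex and edge examples, and the step of picking a vertex from each error, from [2, 12]. That lists of width $k$ cannot compute parity on $k+1$ bits is folklore; the analogue for polynomial thresholds is due to Minsky and Papert [11]. Repeating an example to force its label, and listing larger sets first, are also standard devices. The contribution here is their combination in Proposition 4, and the correction in Proposition 5.

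The shortest correct earlier route that I know runs through [2, Thm 24.2], whose sample has two coordinates per vertex and two examples per edge. To apply it to lists, one proves that every list of width one is a threshold function, extracts a cover by adding inequalities between weights, and checks that the threshold function built from a cover is a list. This covers only $k=1$. In Proposition 4, flipping one coordinate replaces both the inclusion theorem and the inequalities, and the same lines cover every fixed $k$.

Stronger hardness results are known for width one. Bshouty and Burroughs [4, 5] give inapproximability bounds. Feldman, Guruswami, Raghavendra and Wu [6] rule out even weak agnostic learning, using Label Cover and an invariance principle. I describe [1, 2, 7] from memory and from secondary accounts, and I know [4, 5] through their abstracts and [6], so I have not compared those proofs with this one line by line.

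No simplification of Rivest's positive argument is claimed. The point is that its key step also proves the negative half. By Proposition 2, every nonempty sample labelled by a list has a test that isolates a single label, and parity on $k+1$ coordinates has none.
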